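\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Perfect shuffling in linear time and logarithmic space using few involutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-way perfect shuffle of $N=kM$ elements is the transposition of a $k\times M$ matrix.
We give two methods that perform it by rounds of disjoint swaps in $O(N)$ time with $O(\log N)$ extra bits,
for all $k$ and $M$, assuming unit-cost arithmetic on $O(\log N)$-bit integers.

The first method uses two rounds and the least possible number of swaps.
The second uses at most 30 rounds and is cache-oblivious: it causes $O(1+N/B)$ misses in an ideal cache
with lines of length $B$ and size at least $B^2$.
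Its rounds can also be computed and performed by $P$ processors in time $O(N/P+\log N)$.
Its sequential bounds extend, with a larger constant number of rounds, to every permutation of the axes of a
multidimensional array.
Two rounds cannot always attain the cache bound: for $k=2$, $N=3^e+1$, $2\le B\le N^{1/11}$ and a cache of size $B^2$,
they cause $\Omega(N/\sqrt B)$ misses.
\end{abstract}

\noindent
\textbf{keywords:} Perfect shuffle, matrix transposition, in-place algorithm, involution, cache-oblivious algorithm.

\section{Introduction}

An array of $N$ elements can be reversed by a single set of disjoint swaps.
This takes linear time and a constant number of index variables, and it accesses memory sequentially.
We ask how many of these properties can be retained when the permutation is a perfect shuffle.

Write $[n]=\{0,1,\ldots,n-1\}$ and let $N=kM$.
The \emph{$k$-way perfect shuffle} $\sigma_{k,M}$ moves the element in position $iM+j$ to position $jk+i$,
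for $i\in[k]$ and $j\in[M]$.
Thus it transposes a $k\times M$ matrix stored by rows, and its inverse is $\sigma_{M,k}$.
Equivalently, it fixes $N-1$ and sends every other position $x$ to $kx \bmod (N-1)$.
It is used in merging \cite{EM}, in fast Fourier transforms \cite{JF} and in converting between matrix storage formats \cite{GKK}.

A \emph{round} is a set of disjoint swaps, that is, an involution of the positions.
Yang, Ellis, Mamakani and Ruskey \cite{YEMR} showed how to perform the shuffle in two rounds, with $O(N\log N)$ time and
$O(\log^2N)$ bits, and with $O(N)$ time when $N$ is a power of $k$.
They asked for the least number of swaps that is needed.
For $k=2$, and with no constant bound on the number of rounds, linear time and $O(\log N)$ bits are attained in \cite{EM,Jain}.
For general $k$ the best bounds that we know of are $O(N)$ time and $O(\log^2N)$ space.
They are due to Ellis, Fan and Shallit \cite{EFS}, who compute one element of each cycle for the variant with modulus $N+1$.
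The algebraic description of the cycles goes back to Pall and Seiden \cite{PS}.
The in-place methods of \cite{FMP,DGP} apply to arbitrary permutations but have superlinear time bounds.

Following cycles makes poor use of a cache.
Frigo, Leiserson, Prokop and Ramachandran \cite{FLPR} transpose a matrix into a second array with an asymptotically optimal number of
misses in a tall cache, without knowing its parameters, and Silvestri \cite{Sil} obtains such a bound for permutations of the bits of the index.
The method of \cite{FLPR} works in place for square matrices, and it has been adapted to dimensions that
are close or have a large common factor \cite{JF,Dow}.
For general rectangles there are methods that move blocks of a tuned size along cycles \cite{GKK}, and methods of linear cost
that use $\min(k,M)$ extra cells \cite{TT} or $O(\max(k,M))$ extra cells \cite{CKG}.
We know of no earlier method for general $k$ and $M$ that combines linear time, $O(\log N)$ bits and an optimal number of misses.

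After some general facts about rounds (Section 2) we give two deterministic methods.
Both take $O(N)$ time and $O(\log N)$ bits, with constants independent of $k$ and $M$.
The first (Section 3) uses two rounds and the least possible number of swaps.
It removes a factor $\log N$ from both general bounds of \cite{YEMR}, and from the space bound of \cite{EFS}.
The second (Section 4) uses at most 30 rounds and causes only $O(1+N/B)$ misses in a tall cache, as a scan of the array does.
The same rounds take time $O(N/P+\log N)$ on $P$ processors, including the time to work out which elements to swap.
The sequential bounds of the second method extend to arbitrary permutations of the axes of an array, with constants independent of the number of axes.
In Section 5 we exhibit shuffles for which no two rounds attain this cache bound, so no single method has the advantages of both.

Array elements are touched only by swaps.
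A swap takes $O(1)$ time, as does a comparison, addition, subtraction, multiplication or division with remainder of $O(\log N)$-bit integers.
Space is the number of bits used outside the array.
Our algorithms finish each round before they begin the next.
We count misses in the \emph{ideal cache} model of \cite{FLPR}.
The array is divided, with any alignment, into \emph{lines} of $B$ consecutive elements.
The cache has size $Z$, holds $Z/B\ge2$ lines, is initially empty and replaces lines optimally.
A swap requires both of its positions to be in the cache, and the $O(\log N)$ working bits are kept in registers.
The cache is \emph{tall} if $Z\ge B^2$, and an algorithm is \emph{cache-oblivious} if it does not depend on $B$ or $Z$.
In the parallel bounds the processors are synchronous, each knows $k$, $M$, $P$ and its own number,
and no two of them access the same element in the same round.

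\section{General rounds of swaps}

We need two factorizations from \cite{YEMR}.
First, let $(x_0\ x_1\ \cdots\ x_{\ell-1})$ be a cycle, with subscripts taken modulo $\ell$.
It is performed by the two rounds
\begin{equation}\label{eq:cycle}
x_j\leftrightarrow x_{-j}\quad\bigl(1\le j\le\lfloor(\ell-1)/2\rfloor\bigr),
\qquad\text{then}\qquad
x_j\leftrightarrow x_{1-j}\quad\bigl(1\le j\le\lfloor\ell/2\rfloor\bigr).
\end{equation}
These carry $x_j$ to $x_{-j}$ and then to $x_{j+1}$, and they contain $\ell-1$ swaps in all.

Second, call the permutation $x\mapsto ax\bmod m$ of $[m]$, where $\gcd(a,m)=1$, a \emph{multiplication}.
Put $J_a(0)=0$ and, for $x\ne0$ and $d=\gcd(x,m)$, put
\begin{equation}\label{eq:J}
J_a(x)=d\left(a\,(x/d)^{-1}\bmod (m/d)\right).
\end{equation}
The positions with a given $d$ form a copy of the units modulo $m/d$, on which $J_a$ acts as $y\mapsto a/y$.
Hence $J_a$ is an involution and $J_a(J_1(x))=ax\bmod m$.
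The extended Euclidean algorithm evaluates $J_a$ in $O(\log m)$ time and bits.

Call a round on an array of length $N$ \emph{good} if
\begin{itemize}
\item[(a)] a cache-oblivious algorithm performs it in $O(N)$ time and $O(\log N)$ bits, with $O(N/B+\sqrt N)$ misses in every tall cache, and
\item[(b)] for every $P\ge1$ it can be performed by $P$ processors, with $O(\log N)$ bits each, in time $O(N/P+\log N)$.
\end{itemize}
All implied constants are absolute.
We describe two kinds of good rounds.
A \emph{segment} is a set of consecutive positions.

\begin{lemma}\label{lem:seg}
Suppose that we have $O(\sqrt N)$ disjoint numbered segments of the same length, each of which can be located in $O(1)$ time.
Each of the following takes two good rounds:
\begin{itemize}
\item[(i)] rotating each segment cyclically, by an amount computable from its number in $O(1)$ time;
\item[(ii)] permuting the segments by a multiplication or a shuffle, or doing so in the same way within each of several equal groups of consecutively numbered segments.
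\end{itemize}
Reversing the order of the segments takes one good round.
\end{lemma}

\begin{proof}
For (i), reverse two complementary parts of each segment, and then reverse the whole segment.
For (ii), use $J_1$ and then $J_a$, exchanging segments $x$ and $J(x)$ whenever $x<J(x)$.
This covers shuffles, which are multiplications with one additional fixed point.

Let $\ell$ be the length of a segment.
Every round in the lemma consists of $O(1)$ operations per segment.
Each operation is a reversal or an exchange with at most $\ell$ swaps, and it is determined in $O(\log N)$ time.
It needs two scanning pointers and so causes $O(1+\ell/B)$ misses.
Summing over the segments gives (a).
For (b), cut every operation into $\lceil \ell/\lceil\log_2N\rceil\rceil$ tasks of $O(\log N)$ swaps.
A task takes $O(\log N)$ time, even if it determines its operation afresh.
There are $O(N/\log N+\sqrt N)=O(N/\log N)$ tasks, and we distribute them evenly among the processors.
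\end{proof}

A \emph{window} is a block of at most $2\sqrt N$ consecutive rows and at most $2\sqrt N$ consecutive columns of a matrix
that is stored by rows in a segment of the array.
A \emph{$b$-tile} is a block of at most $b$ consecutive rows and at most $b$ consecutive columns of the window.
An involution of a window is \emph{local} if it can be evaluated in $O(1)$ time and, for every $b\ge1$,
the image of every $b$-tile is covered by $6b$ segments of length at most $b$.
The next lemma is proved by the argument of \cite{FLPR}, with the recursion replaced by a counter.

\begin{lemma}\label{lem:local}
A local involution is a good round.
\end{lemma}

\begin{proof}
Let $\tau$ be the involution.
We visit each position $x$ of the window and swap it with $\tau(x)$ if $x<\tau(x)$.
Property (b) is immediate.

For (a), let $n$ be the least power of two with $n\ge2\sqrt N$.
Visit the pairs $(i,j)\in[n]\times[n]$, skipping those outside the window, in increasing order of the number $z$
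obtained by interleaving the bits of $i$ and $j$.
If the base-4 representation of $z$ ends in exactly $h$ threes, then incrementing $z$ changes only the last $h+1$ bits
of $i$ and $j$, and these are updated in $O(h+1)$ time.
The total time is $O(n^2\sum_h(h+1)4^{-h})=O(N)$.

We may assume $B\ge14$, since otherwise $O(N)$ misses are allowed.
Let $b$ be the largest power of two with $b\le\min(n,B/14)$.
The traversal finishes each of the $(n/b)^2$ aligned $b\times b$ squares before it starts the next.
The part of a square that lies in the window is covered, together with its image, by $7b$ segments of length at most $b$.
These meet at most $14b\le B\le Z/B$ lines, which fit in the cache together.
Hence there are $O(n^2/b)=O(N/B+\sqrt N)$ misses.
\end{proof}

If an involution keeps every position in its column, then the covering condition holds as soon as the image of each
$b$-tile meets at most $6b$ rows.
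We need one other family of local involutions.

\begin{lemma}\label{lem:exchange}
In a window with $gv$ columns and a multiple of $g$ rows, the involution
\[
(gh+\alpha,\ \beta v+y)\longmapsto(gh+\beta,\ \alpha v+y),\qquad \alpha,\beta\in[g],\ y\in[v],
\]
is local.
In particular, taking $v=1$, transposing each square in a window made of stacked $g\times g$ squares is local.
\end{lemma}

\begin{proof}
Fix a $b$-tile.
If $v\ge b$, each of its rows splits into at most two pieces that are moved rigidly, so $2b$ segments suffice.
Suppose that $v<b$, and let $n_1$ values of $h$ and $n_2$ values of $\beta$ occur in the tile.
Then $n_1\le b/g+2$ and $n_2\le\min(g,\,b,\,b/v+2)$.
Let $b_h$ be the number of rows of the tile with a given $h$.
The positions with given $h$ and $\beta$ are sent into one segment of length $b_hv$.
The number of segments of length at most $b$ that we need is therefore at most
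\[
\sum_{h,\beta}\left(1+\frac{b_hv}{b}\right)\le n_1n_2+n_2v\le(b+2b)+(b+2v)\le6b. \qedhere
\]
\end{proof}

\section{Computing perfect shuffles in two rounds}

To apply (\ref{eq:cycle}) to a multiplication modulo $m$ we need a \emph{leader list}.
This contains one pair $(x,\ell)$ for each cycle, where $x$ lies on the cycle and $\ell$ is its length.
The pairs are generated one at a time and are not stored.
As in \cite{PS,EFS}, we obtain them from primitive roots and the Chinese remainder theorem.
The saving in space comes from arranging the computation so that a prime power factor $q$ of $m$ accounts for only $O(\log q)$ bits.
We begin with the case where the modulus is a prime power.

\begin{lemma}\label{lem:pp}
Given a prime $p$, a power $q=p^e>1$ and a unit $b\in[q]$, a leader list for $x\mapsto bx\bmod q$ can be generated
in $O(q)$ time with $O(1)$ variables of $O(\log q)$ bits.
\end{lemma}

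\begin{proof}
If $p=2$, put $g=5$.
If $p$ is odd we first find a primitive root $g$, using the classical bound on the least non-residue.
Let $K$ be a proper subgroup of the units modulo $p$, let $n$ be the least positive integer whose residue is outside $K$, and let $n'=\lceil p/n\rceil$.
Since $0<nn'-p<n$, we have $nn'\in K$ and so $n'\notin K$.
Thus $n\le n'$, which gives $n(n-1)<p$.

Now find, one at a time and by trial division, the prime powers $u^v$ that exactly divide $p-1$.
For each, search for the least $n\ge1$ with $n^{(p-1)/u}\not\equiv1\pmod p$.
By the bound above this takes $O(\sqrt p\log p)$ time.
The residue $n^{(p-1)/u^v}$ has order $u^v$, so the product $g$ of these residues is a primitive root modulo $p$.
The total time is $O(p+\sqrt p\log^2p)=O(p)$.
If $g^{p-1}\equiv1\pmod{p^2}$, replace $g$ by $g+p$.
It is standard that $g$ is now a primitive root modulo every power of $p$.

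Output $(0,1)$.
Every other position is uniquely of the form $p^{e-f}y$, where $1\le f\le e$ and $y$ lies in the group $U$ of units modulo $p^f$.
For fixed $f$, the cycles correspond to the cosets of the subgroup $H$ of $U$ generated by $b$.
Compute $\ell=|H|$ by repeated multiplication, and let $h=|U|/\ell$.
If $p$ is odd or $p^f=2$, the cosets are represented by $g^j$, $j\in[h]$.
Otherwise $U=\{\pm1\}\times V$, where $V$ is generated by $5$ and consists of the residues that are $1$ modulo $4$.
If $b\equiv3\pmod4$ then $U=HV$, so $5$ generates $U/H$, and again we take $g^j$, $j\in[h]$.
If $b\equiv1\pmod4$ then $H\subseteq V$, and we take $\pm g^j$, $j\in[h/2]$.
For each representative $y$, reduced modulo $p^f$, output $(p^{e-f}y,\ell)$.
This takes $O(p^f)$ time for each $f$, and $\sum_fp^f\le2q$.
\end{proof}

Now let $m=q_1q_2\cdots q_t>1$, where the $q_i$ are powers of distinct primes.
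We take $q_t$ to be the largest of them, and list the others in increasing order of their primes.
The leader list is produced by the call \textsc{Visit}$(1,0,1)$ of the following procedure.

\begin{tabbing}
xxx \= xxx \= xxx \= \kill
\> \textsc{Visit}$(i,x,\lambda)$ \\
\> \> $b:=a^\lambda\bmod q_i$ \\
\> \> \textbf{for} each pair $(y,\ell)$ generated by Lemma \ref{lem:pp} for $q_i$ and $b$ \textbf{do} \\
\> \> \> $x':=(x+y\,m/q_i)\bmod m$ \\
\> \> \> \textbf{if} $i=t$ \textbf{then} output $(x',\lambda\ell)$ \textbf{else} \textsc{Visit}$(i+1,x',\lambda\ell)$
\end{tabbing}

\begin{lemma}\label{lem:leaders}
If $a\in[m]$ and $\gcd(a,m)=1$, this procedure generates a leader list for $x\mapsto ax\bmod m$.
It can be implemented in $O(m)$ time and $O(\log m)$ bits.
\end{lemma}

\begin{proof}
The map $(y_1,\ldots,y_t)\mapsto\sum_i y_i\,m/q_i$ is an additive isomorphism from
$\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_t}$ to $\mathbb Z_m$, so it commutes with multiplication by $a$.
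We claim that the tuples $(y_1,\ldots,y_i)$ chosen in the first $i$ levels of the recursion represent each cycle of
multiplication by $a$ on the first $i$ factors exactly once, and that the computed lengths are correct.
This is trivial for $i=0$.
A cycle on the first $i$ factors projects onto a cycle on the first $i-1$ factors.
Let the latter have chosen representative $Y$ and length $\lambda$.
Since $a^j$ fixes $Y$ exactly when $\lambda$ divides $j$, the points $(Y,y)$ and $(Y,y')$ lie on the same cycle exactly when
$y$ and $y'$ lie on the same cycle of multiplication by $a^\lambda$ modulo $q_i$.
If that cycle has length $\ell$, then the cycle of $(Y,y)$ has length $\lambda\ell$.
The claim follows by induction.

We find $q_t$ and its prime once, by trial division, in $O(m)$ time.
We keep only one copy of $i$, $x$, $\lambda$ and the product $w=q_i\cdots q_{t-1}$.
On return from a recursive call their old values are recovered by $O(1)$ arithmetic operations from the caller's $q_i$, $y$ and $\ell$.
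A call with $w=1$ has $i=t$.
Any other call finds $q_i$ in $O(q_i)$ time, by searching for the least prime factor of $w$.
It takes $O(q_i)$ time to compute $b$, after reducing $\lambda$ modulo Euler's function $\varphi(q_i)$.

A suspended call at level $i$ therefore retains only $q_i$, $y$, $\ell$ and the state of the generator of Lemma \ref{lem:pp}.
These are $O(1)$ numbers of $O(\log q_i)$ bits.
Write them in binary, end each with the digit 2, and regard the whole stack as one integer in base 3.
This integer has $O(\sum_i\log q_i)=O(\log m)$ bits.
Suspending and resuming a call, one digit at a time, takes $O(\log q_i)$ time, which we charge to the call that it makes.

Since $q_t$ is the largest factor, every call is charged $O(q_t)$ time.
There are at most $q_1\cdots q_{i-1}$ calls at level $i$, and hence at most $2m/q_t$ calls in all.
The total time is $O(m)$.
\end{proof}

\begin{theorem}\label{thm:two}
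Let $m\ge2$, $a\in[m]$ and $\gcd(a,m)=1$.
The multiplication $x\mapsto ax\bmod m$ can be performed in two rounds, $O(m)$ time and $O(\log m)$ bits, with exactly
\[
m-\sum_{d\mid m}\frac{\varphi(d)}{\ord_d(a)}
\]
swaps, where $\ord_d(a)$ is the order of $a$ modulo $d$.
No shorter sequence of swaps performs it.
\end{theorem}

\begin{proof}
Compute $a^{-1}\bmod m$, and generate the leader list once for each round.
For each pair $(x,\ell)$, perform the corresponding half of (\ref{eq:cycle}) with $x_j=a^jx\bmod m$.
Each swap is obtained from the previous one by multiplying one position by $a$ and the other by $a^{-1}$.
This takes $O(\ell)$ time per cycle, and $O(m)$ time in all.

If there are $c$ cycles, we make $m-c$ swaps.
The identity has $m$ cycles and a swap changes the number of cycles by one, so $m-c$ swaps are necessary.
Finally, for each divisor $d$ of $m$, the $\varphi(d)$ positions with $\gcd(x,m)=m/d$ lie on cycles of length $\ord_d(a)$.
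\end{proof}

Taking $m=N-1$ and $a=k$ gives the following.

\begin{corollary}
For all $k,M\ge2$, the $k$-way perfect shuffle of $N=kM$ elements can be performed in two rounds, $O(N)$ time and
$O(\log N)$ bits, with the least possible number of swaps.
\end{corollary}

The count $m-c$ is classical; the new point is that it is attained within these resources.
For $N=27$ and $k=3$ it is $26-(1+1+4+4)=16$, whereas the two methods of \cite{YEMR} use 18 and 20 swaps.

\section{A cache-oblivious approach, valid for any $k$ and $M$}

In this section we use more rounds, all of them good.

\begin{theorem}\label{thm:cache}
For all $k,M\ge2$, the $k$-way perfect shuffle of $N=kM$ elements is a product of at most 30 good rounds.
A cache-oblivious algorithm performs these rounds in $O(N)$ time and $O(\log N)$ bits, with $O(1+N/B)$ misses in every tall cache.
They can also be performed by $P$ processors, with $O(\log N)$ bits each, in time $O(N/P+\log N)$.
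\end{theorem}

Performing rounds in the opposite order inverts their product, so we may assume that $k\le M$.
Put
\[
q=\left\lceil\sqrt{M/k}\,\right\rceil,\qquad M=qs+r\quad(0\le r<q),\qquad R=kq.
\]
From $q-1<\sqrt{M/k}\le q\le M$ and $k\le\sqrt N$ we obtain
\begin{equation}\label{eq:sizes}
1\le s\le\sqrt N\le R\le2\sqrt N,\qquad kr<\sqrt N\le M.
\end{equation}
Thus, however thin the given matrix is, all but $kr<\sqrt N$ of its elements fit in an $R\times s$ window.
These parameters, and the constant number of others used below, are found in $O(\log N)$ time by binary search and the Euclidean algorithm.
In the parallel case each processor finds them for itself.

Cutting off surplus columns, exploiting a common factor, and splitting a transposition into a permutation of blocks and smaller
transpositions are familiar devices \cite{Dow,GKK}.
The five steps in Lemma \ref{lem:div} are a variant of the decomposition into row and column operations of Catanzaro, Keller and Garland \cite{CKG}.
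Our task is to carry out each step in a constant number of good rounds, with no buffer.

\begin{lemma}\label{lem:cols}
Let $\gamma$ be a permutation of $[s]$ that is the product of two permutations of the kind in Lemma \ref{lem:seg}(ii).
The columns of an $R\times s$ matrix can be permuted by $\gamma$ in 12 good rounds.
\end{lemma}

\begin{proof}
Write $R=ts+\rho$ with $0\le\rho<s$. By (\ref{eq:sizes}), $t\ge1$.
Transpose the $t$ squares formed by the first $ts$ rows, permute the rows of each square by $\gamma$, and transpose the squares again.
By Lemmas \ref{lem:seg}--\ref{lem:exchange} this takes $1+4+1$ good rounds, and it deals with the first $ts$ rows.
Next transpose the square formed by the last $s$ rows.
The $\rho$ untreated rows become its last $\rho$ columns.
Permute by $\gamma$ the $s$ segments of length $\rho$ that make up these columns, and transpose the square again.
This takes six more good rounds and restores the rows that were already treated.
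\end{proof}

\begin{lemma}\label{lem:div}
The shuffle $\sigma_{k,qs}$ of the first $kqs$ positions takes at most 23 good rounds.
\end{lemma}

\begin{proof}
Regard these positions as an $R\times s$ matrix, and permute its rows by $\sigma_{k,q}$, in two good rounds.
For $i\in[k]$, $z\in[q]$ and $j\in[s]$, this moves the element in position $i\,qs+(zs+j)$ to $z\,ks+(is+j)$.
Its destination is $(zs+j)k+i=z\,ks+(jk+i)$.
So it remains to apply $\sigma_{k,s}$ to each of the $q$ \emph{bands} of $k$ consecutive rows.
We treat all bands in the same rounds.

Let $g=\gcd(k,s)$, $k=gu$ and $s=gv$, so that $\gcd(u,v)=1$.
Write the row of an element within its band as $i=gh+\alpha$, and its column as $j=\beta v+y$, where $h\in[u]$, $y\in[v]$ and $\alpha,\beta\in[g]$.
Define $h'\in[u]$ and $y'\in[v]$ by $yu+h=h'v+y'$.
Then
\[
jk+i=(\beta u+h')s+(gy'+\alpha),
\]
so the element must go to row $\beta u+h'$ and column $gy'+\alpha$.
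Note that $y'\equiv uy+h\pmod v$ and $h-y'\equiv vh'\pmod u$.
We move the element in five steps:
\begin{align*}
(gh+\alpha,\ \beta v+y)
&\overset{1}{\longmapsto}(gh+\beta,\ \alpha v+y)\\
&\overset{2}{\longmapsto}(gh+\beta,\ g(uy\bmod v)+\alpha)\\
&\overset{3}{\longmapsto}(gh+\beta,\ gy'+\alpha)\\
&\overset{4}{\longmapsto}(g(vh'\bmod u)+\beta,\ gy'+\alpha)\\
&\overset{5}{\longmapsto}(\beta u+h',\ gy'+\alpha).
\end{align*}

Step 1 is one good round, by Lemma \ref{lem:exchange}.

Step 2 permutes the columns, first by multiplication by $u$ within each group of $v$ columns, and then by $\sigma_{g,v}$.
It takes 12 good rounds, by Lemma \ref{lem:cols}.

Step 3 rotates row $i$ of each band to the right by $g\lfloor i/g\rfloor$.
It takes two good rounds, by Lemma \ref{lem:seg}(i).

Step 4 sends $(i,j)$ to $((i-f(j))\bmod k,\,j)$ within each band, where $f(j)=g\lfloor j/g\rfloor$.
This is the involution $(i,j)\mapsto((f(j)-i)\bmod k,\,j)$ followed by the involution $(i,j)\mapsto((-i)\bmod k,\,j)$.
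Both preserve columns, so to show that they are local we count the rows met by the image of a $b$-tile.
If $k\le b$, the bands that meet the tile contain at most $3b$ rows.
If $k>b$, the tile meets at most two bands.
On $b$ consecutive columns, $f$ takes at most two values if $g\ge b$, and its values lie among $2b$ consecutive integers if $g<b$.
In either case $f(j)-i$ takes at most $3b$ values on the part of the tile in one band, while $-i$ takes at most $b$ values.
So the image meets at most $6b$ rows, and Step 4 takes two good rounds.

Step 5 permutes the rows of each band, first by $\sigma_{u,g}$, and then by multiplication by $v^{-1}\bmod u$ within each group of $u$ rows.
It takes four good rounds, by Lemma \ref{lem:seg}(ii).

The total is $2+1+12+2+2+4=23$.
\end{proof}

\subsection{Modification for the cases where $q$ does not divide $M$}

If $r>0$ we first move the last $r$ columns of the $k\times M$ matrix to the end of the array.
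We rotate the rows, and then lift by one row the elements that have wrapped around.
Here is the case $k=3$, $M=5$, $r=1$.
\[
\begin{array}{c}\texttt{abcdX}\\ \texttt{efghY}\\ \texttt{ijklZ}\end{array}
\ \longrightarrow\
\begin{array}{c}\texttt{abcdX}\\ \texttt{fghYe}\\ \texttt{klZij}\end{array}
\ \longrightarrow\
\begin{array}{c}\texttt{abcde}\\ \texttt{fghij}\\ \texttt{klZYX}\end{array}
\]

\begin{lemma}\label{lem:cut}
Let $r>0$ and $W=qs=M-r$.
Seven good rounds suffice to move the element in position $iM+j$, for all $i\in[k]$ and $j\in[M]$,
to position $iW+j$ if $j<W$, and to position $jk+i$ if $j\ge W$.
\end{lemma}

\begin{proof}
Rotate row $i$ of the $k\times M$ matrix to the left by $ir$, in two good rounds.
For a column $c$, let $h=h(c)=\lfloor(M-1-c)/r\rfloor$.
The columns with $h<k$ are the last $kr$ columns, and by (\ref{eq:sizes}) they form a window.
In each of these columns reverse rows $h+1,\ldots,k-1$, and then reverse rows $h,\ldots,k-1$.
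This moves the entry in row $h$ to row $k-1$, and moves every entry below it up by one row.
The two rounds preserve columns, and send row $i$ either to itself or to $h+k-i$ and $h+k-1-i$ respectively.
On a $b$-tile, each of $h$ and $i$ lies among $b$ consecutive integers, so the image meets at most $3b$ rows.
Both rounds are therefore local.

Consider the element that began in row $i$ and column $j$, and note that $ir\le W$ by (\ref{eq:sizes}).
\begin{itemize}
\item If $j<ir$, it is rotated to column $M+j-ir$, where $h<i$. It moves up by one row, to position $(i-1)M+(M+j-ir)=iW+j$.
\item If $ir\le j<W$, it is rotated to column $j-ir$, where $h>i$. It stays there, in position $iW+j$.
\item If $j=W+y$ with $y\in[r]$, it is rotated to column $M-(i+1)r+y$, where $h=i$. It moves to the last row, to position $kW+(k-1-i)r+y$.
\end{itemize}
Reverse the order of the last $k$ segments of length $r$, so that an element of the third kind is in position $kW+ir+y$.
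Then apply $\sigma_{k,r}$ to the last $kr<\sqrt N$ positions, regarded as segments of length one.
This moves the element to $kW+yk+i=jk+i$.
By Lemma \ref{lem:seg}, these last two operations take three good rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cache}]
Apply Lemma \ref{lem:cut} if $r>0$, and then Lemma \ref{lem:div}.
This performs $\sigma_{k,M}$ in at most 30 good rounds.
The time and space bounds follow, and there are $O(N/B+\sqrt N)$ misses.
If $N\ge B^2/4$, then $\sqrt N\le2N/B$.
If $N<B^2/4$, then $B\ge3$ and the array meets at most $N/B+2\le B$ lines.
In that case it fits in the cache, and no line is loaded twice.
\end{proof}

\subsection{Modification for arrays of more than two dimensions}

Consider an $n_1\times\cdots\times n_d$ array, stored in lexicographic order of its indices, where each $n_i\ge2$ and $N=n_1\cdots n_d$.
We wish to store it with its axes in a different order.
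Digit reversal in any mixed radix is an example.
Moving one axis at a time would cost a factor $d$, which can be as large as $\log_2N$.
This factor can be avoided.

\begin{theorem}\label{thm:tensor}
Given read-only access to $n_1,\ldots,n_d$ and to the new order of the axes, a cache-oblivious algorithm rearranges the array
in $O(1)$ rounds, $O(N)$ time and $O(\log N)$ bits, with $O(1+N/B)$ misses in every tall cache.
None of the constants depends on $d$.
\end{theorem}

\begin{proof}
A cyclic rotation of a suffix of the list of axes applies the same shuffle to consecutive subarrays, say of length $N'$.
We perform each of the rounds of Theorem \ref{thm:cache} on all the subarrays, from left to right.
If $N'\ge B^2/4$, a round causes $O(N'/B+\sqrt{N'})=O(N'/B)$ misses per subarray.
Otherwise each subarray fits in the cache, and a round loads each line at most once.
So such a rotation is within the stated bounds.
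If the list is cut into $t$ runs of consecutive axes, then $t-1$ such rotations put the runs in any desired order, fixing one run at a time from the left.

The \emph{volume} of a run is the product of the lengths of its axes.
Cut the initial list greedily, from the left, into runs that are as long as possible subject to being a single axis or having volume at most $N^{1/3}$.
Two adjacent runs have combined volume greater than $N^{1/3}$, so there are at most five runs.
Cut the final list in the same way.
Call a nonempty intersection of an initial run and a final run a \emph{class}; there are at most 25 classes.
We proceed in three stages.
\begin{enumerate}
\item Within each initial run, sort the axes by final position. Each class is now consecutive.
\item Sort the classes by final run, breaking ties by initial run. This takes at most 24 rotations of suffixes.
\item Within each final run, sort the axes by final position.
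\end{enumerate}

In stages 1 and 3 we must reorder at most ten runs, each of volume $D\le N^{1/3}$.
For each, rotate the whole list so that the run comes first, reorder the run, and rotate back.
The reordering is then a permutation $\pi$ of $D$ segments of length $N/D$, namely
\[
\pi(x)=\sum_i\bigl(\lfloor x/w_i\rfloor\bmod n_i\bigr)\,w_i'.
\]
Here $i$ ranges over the axes of the run, and $w_i$ and $w'_i$ are the products of the lengths of the axes of the run
that follow axis $i$ in its old and new orders.
Two axes can be compared in either order using only the input and the $O(1)$ cut points.
Hence $\pi$ can be evaluated in $d^{O(1)}$ time and $O(\log N)$ bits.

We perform $\pi$ by (\ref{eq:cycle}), with the usual choice of the least element of each cycle as its leader (see \cite{FMP}).
For each $x\in[D]$, walking around its cycle a constant number of times finds the leader $x_0$, the length $\ell$,
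the subscript $j$ with $x=x_j$, and the partner of $x$ in the current round.
We exchange the two segments if $x$ is less than its partner.
The walks do not touch the array, and they take $D^2d^{O(1)}=O(N)$ time.
The exchanges take $O(N)$ time and cause $O(N/B+D)$ misses.
Altogether there are $O(N/B+\sqrt N)$ misses, and we conclude as in the proof of Theorem \ref{thm:cache}.
\end{proof}

\section{A lower bound for two rounds}

We now show that the number 30 in Theorem \ref{thm:cache} cannot be replaced by 2, whatever time and space are allowed for computing the swaps.
Like Jain \cite{Jain}, we use the fact that 2 is a primitive root modulo every power of 3.
This forces the first round to be a modular inversion, which scatters the contents of each line.
The last part of the proof combines the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}
with the division into phases of Hong and Kung \cite{HK}.

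\begin{theorem}\label{thm:lower}
Let $N=3^e+1$ with $e$ sufficiently large, let $B\le N^{1/11}$, and let the cache hold $L\ge2$ lines.
Any two rounds whose product is the 2-way perfect shuffle cause $\Omega(N/\sqrt L)$ misses, in whatever order their swaps are made.
In particular, if $Z=B^2$ they cause $\Omega(N/\sqrt B)$ misses.
\end{theorem}

\begin{proof}
Let $m=3^e$, and write the shuffle as $\sigma=ST$, where $S$ and $T$ are involutions.
Then $T\sigma T=\sigma^{-1}$, so $T$ maps each cycle of $\sigma$ onto a cycle of the same length.
The set $U$ of units modulo $m$ is the only cycle of length $2m/3$, so $c=T(1)$ is a unit.
Moreover $T(2^j)\equiv2^{-j}c\pmod m$, so $T(x)\equiv c/x$ for all $x\in U$.
Since $U$ is a cyclic group, $T$ has at most two fixed points in $U$, and so it makes at least $m/3-1$ swaps there.
Form a multigraph $G$ whose vertices are the lines, with one edge for each of these swaps.

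Traverse a cycle of length $\ell$ in $G$, where a loop has length 1 and a pair of parallel edges has length 2.
Let its $i$th edge lead from position $x_i$ to position $T(x_i)$, and put $x_{\ell+1}=x_1$.
The positions $T(x_i)$ and $x_{i+1}$ are distinct and lie in the same line, so
\[
x_{i+1}=T(x_i)+d_i,\qquad0<|d_i|<B.
\]
Call the traversal \emph{special} if $\ell\le2$, or if $\ell=4$ and $d_1\ne d_3$.
We show that few positions $x_1$ begin a special traversal.

Define integer matrices
\[
E(d)=\begin{pmatrix}d&c\\1&0\end{pmatrix},\qquad
\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}=E(d_\ell)\cdots E(d_1).
\]
Modulo $m$, the matrix $E(d_i)$ maps the column vector $(x_i,1)$ to $x_i\cdot(x_{i+1},1)$.
Hence $x_1$ is a solution of
\begin{equation}\label{eq:quad}
\gamma x^2+(\delta-\alpha)x-\beta\equiv0\pmod m.
\end{equation}
If $\ell=1$ then $\gamma=1$, and if $\ell=2$ then $\gamma=d_1$.
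If $\ell=4$ then
\[
\alpha=(d_3d_4+c)(d_1d_2+c)+cd_1d_4,\quad \gamma=d_3(d_1d_2+c)+cd_1,\quad \delta=cd_2d_3+c^2,
\]
and so $\alpha-\delta-d_4\gamma=c\,d_2(d_1-d_3)$.
Recall that $3\nmid c$.
For every special traversal, therefore, the largest power $3^v$ that divides both $\gamma$ and $\delta-\alpha$ satisfies $3^v\le2B^2<m$.

Write $\gamma=3^v\gamma'$ and $\delta-\alpha=3^v\eta$, and fix one solution $x_0$ of (\ref{eq:quad}).
Every solution $x$ satisfies
\[
(x-x_0)\bigl(\gamma'(x+x_0)+\eta\bigr)\equiv0\pmod{3^{e-v}}.
\]
One of the two factors is thus divisible by $3^h$, where $h=\lceil(e-v)/2\rceil\ge1$.
Since $\gamma'$ and $\eta$ are not both divisible by 3, each alternative confines $x$ to at most one residue class modulo $3^h$.
So (\ref{eq:quad}) has at most $2\cdot3^{e-h}=O(B\sqrt m)$ solutions.
There are $O(B^4)$ choices of $\ell$ and the $d_i$.
Hence only $O(B^5\sqrt m)=O(N^{21/22})$ positions begin a special traversal.
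Delete the edges at these positions.
For large $e$, what remains is a graph $G'$ with at least $N/4$ edges and no special traversal.
In particular $G'$ is simple.

No two vertices $X$ and $Y$ of $G'$ have three common neighbours $V_1,V_2,V_3$.
Suppose that they did.
Let $t_i\ne0$ be the position in $V_i$ of the edge to $Y$, minus the position in $V_i$ of the edge to $X$.
For $i\ne j$, the traversal $X,V_i,Y,V_j,X$ has $d_1=t_i$ and $d_3=-t_j$.
It is not special, so $t_i=-t_j$.
Then $t_1=-t_2=t_3=-t_1$, a contradiction.
It follows that the degrees in any $n$-vertex subgraph of $G'$ satisfy $\sum_V\binom{\deg V}{2}\le2\binom n2$.
By convexity, such a subgraph has $O(n^{3/2})$ edges.

Finally, suppose that the swaps are made with $Q$ misses.
Cut the execution into $\lceil Q/L\rceil$ phases with at most $L$ misses each.
At most $\min(2L,Q)$ different lines appear in the cache during one phase, and both ends of each edge of $G'$ appear in some phase.
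Treating the cases $Q\ge L$ and $Q<L$ separately, we obtain
\[
N/4\le\lceil Q/L\rceil\cdot O\bigl(\min(2L,Q)^{3/2}\bigr)=O(Q\sqrt L). \qedhere
\]
\end{proof}

\section{Final Remarks}

Several questions remain.
By Theorems \ref{thm:cache} and \ref{thm:lower}, the least number of rounds in which every perfect shuffle can be performed
with $O(1+N/B)$ misses in a tall cache lies between 3 and 30.
We have not tried to minimise the upper bound. What is the true value?
The algorithm of Theorem \ref{thm:two} is sequential.
Can two rounds be computed and performed in time $O(N/P+\log N)$, with $O(\log N)$ bits per processor?
Lastly, can every permutation of the axes of an array be performed in two rounds, in linear time and with $O(\log N)$ bits?

\end{document}
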